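# Exact Contraction Rates for Logistic Gaussian Process Density Regression with a Thin-Tailed Bandwidth Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the worst-case $L_1$ posterior contraction rate of the subspace projection logistic Gaussian process under the hyperpriors proposed by Tokdar, Zhu and Ghosh (2010). We assume that the predictor density is bounded above and below on a ball, that the response is not independent of the predictors, and that the true log density, relative to a fixed base density, is an $\alpha$-smooth function of the transformed response and $d_0$ linear indices. For every $\alpha>0$ and every working dimension $d\ge d_0$, the rate is exactly $(\log n/n)^{\alpha/(2\alpha+d_0+2)}$. The prior thus loses one dimension relative to the minimax rate. For response bandwidth priors with tails of order $\exp(-u^q)$, $q>d_0+1$, we prove a lower bound that interpolates between the two exponents, and a matching upper bound when $\alpha\ge1/2$. Finally, we exhibit a positive analytic density, free of the predictors, at which the posterior is inconsistent.

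**Keywords:** Density Regression, Gaussian Process, Posterior Contraction, Lower Bound, Hyperprior, Dimension Reduction

## 1 Introduction

Tokdar, Zhu and Ghosh (2010) model a conditional density by the logistic transform of a squared exponential Gaussian process, indexed by the response and a projection of the predictors. They prove consistency of this procedure, called spLGP, and leave its convergence rate open. Their hyperpriors are unusual. To prevent overfitting, the inverse length scale of the response, which we call its bandwidth, has a doubly exponential tail. The amplitude and the scaled projection matrix have polynomial tails.

Later rate results concern other priors. Tokdar (2011) fixes the amplitude and uses one bandwidth whose prior is tied to the projection dimension. For an $\alpha$-smooth truth with $d_0$ indices and $\alpha>1$, he obtains the minimax rate $n^{-\alpha/(2\alpha+d_0+1)}$ up to logarithms. Odin, Bachoc and Lagnoux (2024) let the ambient dimension grow in regression and density estimation. Kim, Ghosh, Pati and Bandyopadhyay (2026) treat a finite-rank model, again with the amplitude fixed in their theorem. These results build on van der Vaart and van Zanten (2009).

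Existing theory suggests two opposite answers for the original prior. A squared exponential process with fixed scale and amplitude learns finitely smooth functions at a logarithmic rate (van der Vaart and van Zanten 2011). Yet ridge regression with a fixed Gaussian kernel is minimax when its penalty is exponentially small (Lin and Reimherr 2024), which corresponds to a very large amplitude.

We show that neither answer is right. The random amplitude restores a polynomial rate, and it adapts to $\alpha$ and $d_0$. But the exponent is that of a problem with one more dimension. Under the conditions of Section 3, the upper and lower bounds match, including the logarithm. The same argument shows how the loss depends on the tail of the bandwidth prior. We know of no earlier polynomial rate, or lower bound, for the original spLGP prior.

The polynomial tails rule out the usual sieve argument, since they leave too much mass on large amplitudes and bandwidths. Our main tool is a two-sided small ball estimate that is uniform over all bandwidths, large or small. The lower bound compares two prior masses, as in Castillo (2008). Removing surplus dimensions through tiny bandwidths is an idea used by Castillo and Randrianarisoa (2025).

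Section 2 describes the model and Section 3 gives the rates. Section 4 shows that consistency can fail when the response is independent of the predictors. Proofs are in the Appendix.

## 2 Model

Let $x$ have law $\mu$ on the unit ball $\mathcal X\subset\mathbb R^p$, with a density bounded between two positive constants. Fix a positive continuous base density $g_0$ with distribution function $G_0$, and replace the response $y$ by $t=G_0(y)\in[0,1]$. This leaves $L_1$ distances unchanged. Write

$$f_w(x,t)=\frac{e^{w(x,t)}}{\int_0^1e^{w(x,u)}du},\qquad \|f-g\|_1=\iint|f-g|\,dt\,d\mu .$$

Fix a working dimension $d\le p$. Let $Z$ be the centered Gaussian field on $\mathbb R^{d+1}$ with covariance $e^{-|u-u'|^2}$. The prior $\Pi$ takes $f=f_W$, where

$$W(x,t)=\tau Z(\Gamma'x,\,bt),\qquad \theta=(\tau,\Gamma,b)\in(0,\infty)\times\mathbb R^{p\times d}\times(0,\infty).$$

Here $Z,\tau,\Gamma,b$ are independent, and the following hold for some positive constants $c,C$.

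1. $\tau$ has a positive continuous density that is at least $cu^{-C}$ for $u\ge1$, and $\Pr(\tau>u)\le Cu^{-c}$.
2. $\Gamma$ has a density that is at least $c(1+\|\Gamma\|)^{-C}$, and $\Pr(\|\Gamma\|>u)\le Cu^{-c}$.
3. $b$ has a positive continuous density with *tail index* $q\in(0,\infty]$. For $q<\infty$, this means that the density is at least $c\exp(-Cu^q)$ for $u\ge1$ and $\Pr(b>u)\le C\exp(-cu^q)$. For $q=\infty$, it means that $\Pr(b>u)\le C\exp(-ce^u)$.

In the notation of Tokdar et al. (2010), $b=\beta_y$ and $\Gamma$ is a constant multiple of $\mathbf B^{\mathbf x}$, because their map $\mathbf F$ is linear on the range of the predictors. Their inverse chi-square, multivariate $t$ and extreme gamma priors satisfy these conditions with $q=\infty$. As in their consistency theory, we use the full Gaussian process and regard $g_0$ and $\mathbf F$ as fixed.

For $\alpha>0$ and $1\le d_0\le d$, put $D=d_0+1$. Let $\mathcal F(\alpha,d_0)$ consist of the densities $f_{w_0}$ with $w_0(x,t)=v_0(B_0'x,t)$. Here $B_0$ is $p\times d_0$ with orthonormal columns, and $v_0$ is a compactly supported member of the Hölder–Zygmund space $B^\alpha_{\infty,\infty}(\mathbb R^D)$. For noninteger $\alpha$ this is the usual Hölder space.

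The pairs $(x_i,t_i)$, $i\le n$, are independent draws from $P_0=P_{f_0}$, where $dP_f=f\,dt\,d\mu$. The posterior is denoted by $\Pi^{(n)}$.

## 3 Posterior Contraction

Define an effective dimension $D_q$ and a rate $\epsilon_n$ as follows.

| Tail index | $D_q$ | $\epsilon_n$ |
|---|---|---|
| $q\le D$ | $D$ | $(\log n/n)^{\alpha/(2\alpha+D_q)}$ |
| $D<q\le2D+2$ | $q(D+2)/(q+2)$ | $n^{-\alpha/(2\alpha+D_q)}$ |
| $2D+2<q\le\infty$ | $D+1$ | $(\log n/n)^{\alpha/(2\alpha+D_q)}$ |

**Theorem 3.1.** *Assume that*

1. *$f_0\in\mathcal F(\alpha,d_0)$;*
2. *$x$ and $t$ are not independent under $P_0$;*
3. *$\alpha>D_q/(2q)$.*

*Then for some $M<\infty$, $\Pi^{(n)}(\|f-f_0\|_1>M\epsilon_n)\to0$ in probability.*

The third assumption is void for $q=\infty$. For $q>D$ it holds whenever $\alpha\ge1/2$.

The lower bound holds at a single explicit truth. Fix a multiple $r$ of 4 with $r>\alpha$, and an even integer $\nu$ so large that $\pi^r\sum_{j\ge1}\nu^{-(r-\alpha)j}\le1$. Put

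$$h(u)=\sum_{j\ge1}\nu^{-\alpha j}\cos(\nu^ju),\qquad w_0(x,t)=h(t)+t\sum_{j=1}^{d_0}h(x_j).\tag{1}$$

Then $f_{w_0}$ satisfies the first two assumptions of Theorem 3.1.

**Theorem 3.2.** *Let $\alpha>0$, $D<q\le\infty$, and $f_0=f_{w_0}$ with $w_0$ as in (1). Then for some $c>0$,*

$$\Pi^{(n)}(\|f-f_0\|_1\le c\,\epsilon_n)\to0\quad\text{in probability.}$$

*If $q=\infty$ and $\tau$ is instead held fixed, the same holds with $(\log n)^{-3\alpha/2}$ in place of $\epsilon_n$.*

For the original spLGP prior and the truth (1), the posterior therefore concentrates on the shell

$$c\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d_0+2}}\le\|f-f_0\|_1\le M\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d_0+2}}.$$

With one index and $\alpha=2$, the exponent is $2/7$, against the minimax value $1/3$.

Informally, the reason is as follows. With a bounded bandwidth, the process resolves frequency $K$ only if $\log\tau$ is of order $K\log K$. This is cheap under the prior on $\tau$. However, the same factor inflates about $K^D$ coefficients of lower order, and each must then fall in a bounded window. The total cost in log prior mass is $K^{D+1}\log K$, and balancing it against $nK^{-2\alpha}$ gives the rate. In the middle row of the table, the bandwidth and the amplitude share this cost.

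**Remark.** When $\alpha>D_q/(2q)$, the two theorems show that the minimax exponent is attained at all truths covered by Theorem 3.1 if and only if $q\le d_0+1$. The rate in the first row has the form found by Castillo, Kerkyacharian and Picard (2014) for heat kernel priors.

## 4 Posterior Inconsistency

The second assumption of Theorem 3.1 cannot be removed. Let $Z_1$ be the centered Gaussian process on $\mathbb R$ with covariance $e^{-(t-t')^2}$, and put

$$f_*(t)=\mathbb E\Big[e^{Z_1(t)}\Big/\int_0^1e^{Z_1(u)}du\Big].$$

**Theorem 4.1.** *The density $f_*$ is positive and real analytic on $[0,1]$. If $f_0(x,t)=f_*(t)$, then for every $q\in(0,\infty]$ there is $\delta>0$ such that $\Pi^{(n)}(\|f-f_0\|_1\le\delta)\to0$ in probability.*

When $\Gamma$ is huge, each observation receives an almost independent random density, and these densities average to $f_*$. This explanation of the data costs only a power of $n$ in prior mass. Approximating $f_*$ itself costs more.

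This truth is in the Kullback–Leibler support of the prior. Inconsistency despite such support was first shown by Barron, Schervish and Wasserman (1999), for a prior built for that purpose. Our example does not contradict Theorem 3.1 of Tokdar et al. (2010). It meets their first four assumptions but not the fifth, that $f_0/g_0$ vanish in the tails. It shows that, under their hyperpriors, the fifth cannot be weakened to boundedness of $f_0/g_0$.

## 5 Discussion

The thin tail on $\beta_y$ was intended as a safeguard, but it slows the posterior by a power of $n$. Without the inverse chi-square prior on $\tau^2$, the worst-case rate would be at best logarithmic. There is a simple repair. An ordinary gamma prior on $\beta_y^{\,2}$ has $q=2\le D$, so for $\alpha>D/4$ and a response that depends on the predictors, it gives the rate $(\log n/n)^{\alpha/(2\alpha+d_0+1)}$.

We do not know whether the third assumption of Theorem 3.1 is needed for finite $q$, and we do not prove that the logarithm is necessary when $q\le D$. Our results concern the conditional density. They do not determine the rate for the subspace itself, or cover the node approximation used in computation.

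## Appendix: Technical Details

Constants do not depend on $n$ or $\theta$, and $n$ is large. "Measure" means Lebesgue measure. For a set $U$ of values of $(\theta,Z)$, let

$$J(U)=\int_U\prod_{i\le n}\frac{f}{f_0}(x_i,t_i)\,d\Pi,$$

and let $J$ be the integral over all values. Then $\Pi^{(n)}(U)=J(U)/J$. Also $\mathbb E_0J(U)=\Pi(U)$, and $\mathbb E_0[(1-\phi)J(U)]=\int_UP_f^n(1-\phi)\,d\Pi$ for any test $\phi$.

We have $\|f_w-f_{w'}\|_1\le2\|w-w'\|_\infty$. For bounded $\log f_0$, Markov's inequality gives

$$\operatorname{meas}\{|\log f-\log f_0|>\eta\}\lesssim\|f-f_0\|_1/\min(1,\eta).\tag{2}$$

We use four published results.

- **(F1)** Symmetric convex events of a centered Gaussian process are nonnegatively correlated (Royen 2014).
- **(F2)** If a centered continuous Gaussian process $X$ on a compact set has $\Pr(\|X\|_\infty\le\epsilon)\ge e^{-G}$ with $G\ge1$, then at most $e^{12G}$ uniform balls of radius $3\epsilon$ carry probability at least $1-e^{-2G}$ (van der Vaart and van Zanten 2008, Theorem 2.1).
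- **(F3)** If centered jointly Gaussian vectors $X_i$ have joint covariance at most $\kappa$ times its block diagonal, then $\mathbb E\prod F_i(X_i)\le\prod(\mathbb EF_i(X_i)^\kappa)^{1/\kappa}$ for all measurable $F_i\ge0$ (Chen, Dafnis and Paouris 2015, Theorem 1).
- **(F4)** If $\epsilon_n\to0$, $n\epsilon_n^2\to\infty$ and $\Pi(\|W-w_0\|_\infty\le C\epsilon_n)\ge e^{-Cn\epsilon_n^2}$, then $J\ge e^{-C'n\epsilon_n^2}$ with probability tending to one (van der Vaart and van Zanten 2008, Lemma 3.1; Ghosal, Ghosh and van der Vaart 2000, Lemma 8.1).

Let $a_1\ge\dots\ge a_d$ be the singular values of $\Gamma$, and put $a_{d+1}=b$. Complete the left singular vectors to an orthonormal basis $u_1,\dots,u_p$. Given $\theta$, isotropy shows that $W$ has the law of $\tau Z(a_1u_1'x,\dots,a_du_d'x,bt)$. Put

$$\bar b=\min(1,b),\qquad\sigma=\tau\bar b,\qquad\bar\sigma=\min(1,\sigma),\qquad A=\prod_{j\le d}\max(1,a_j),$$

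$$Y(x,t)=\{Z(\Gamma'x,bt)-Z(\Gamma'x,0)\}/\bar b .$$

Then $f=f_{\sigma Y}$ and $\operatorname{Var}Y\le2$. For $\ell\ge1$ define

$$k(a,\ell)=1+\frac{\ell}{\log(1+\sqrt\ell/a)},\qquad H(\ell)=\ell\prod_{j\le d+1}k(a_j,\ell),$$

with $k(0,\ell)=1$. The function $k$ is nondecreasing in both arguments, and for $L\ge1$,

$$a\sqrt\ell\le k(a,\ell)\le1+\ell+a\sqrt\ell,\qquad H(L\ell)\le L^{d+2}H(\ell).\tag{3}$$

Let $\mathcal R_n$ be the event that, for every $m\ge0$, all partial derivatives of $Z$ of order $m$ are bounded by $n4^m\sqrt{m!}$ on the ball of radius $\exp(n^{3/2})$. Such a derivative has variance at most $4^mm!$. Divide it by $4^m\sqrt{m!}$. By Sobolev embedding, the expected suprema of these normalized derivatives over a unit cube are summable over all multi-indices. Borell's inequality and a union bound over cubes give $\Pr(\mathcal R_n^c)\le e^{-cn^2}$.

**Lemma 5.1.** *There are $C,C_0\ge1$ and $c_0,\delta_0>0$ such that for all $\theta$ and $\ell\ge1$:*

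1. *With probability at least $e^{-CH(\ell)}$, $|Z|+|\partial_{d+1}Z|\le e^{-\ell}$ at all points $(\Gamma'x,bt)$. On this event $\|Y\|_\infty\le2e^{-\ell}$.*
2. *For every positive $f_0$,*
$$\Pr\big(\operatorname{meas}\{|\log f-\log f_0|>\sigma e^{-C_0\ell}\}\le\delta_0\,\big|\,\theta\big)\le e^{-c_0H(\ell)}.$$

*Proof.* Coordinates with $a_j=0$ may be dropped.

*Part 1.* Put $\rho_j=\min(a_j,\sqrt\ell)$. Cover the index set by $\lesssim\prod(1+a_j/\sqrt\ell)$ translates of the box $\prod[-\rho_j,\rho_j]$. By (3), $(1+a_j/\sqrt\ell)k(\rho_j,\ell)\lesssim k(a_j,\ell)$. By stationarity and (F1), it is therefore enough to prove the bound $\exp\{-C\ell\prod k(\rho_j,\ell)\}$ for this one box.

Use the expansion (Steinwart, Hush and Scovel 2006)

$$Z(v)=\sum_{\mathbf m}\xi_{\mathbf m}\prod_j\varphi_{m_j}(v_j),\qquad\varphi_m(v)=e^{-v^2}\frac{(\sqrt2v)^m}{\sqrt{m!}},\tag{4}$$

with independent standard normal $\xi_{\mathbf m}$. Here $|\varphi_m|\le1$, $|\varphi_m'|\le\sqrt2$, and $\varphi_m'=\sqrt{2m}\,\varphi_{m-1}-\sqrt{2m+2}\,\varphi_{m+1}$.

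Let $R=\sqrt\ell/\rho\ge1$ and $m\ge Lk(\rho,\ell)$, with $L\ge64e$. Then $m/\rho^2\ge LR$, so on $[-\rho,\rho]$,

$$|\varphi_m|\le(2e\rho^2/m)^{m/2}\le4^{-m}(1+R)^{-m/2}\le4^{-m}e^{-L\ell/2}.$$

Call $\mathbf m$ low if $m_j\le Lk(\rho_j,\ell)+1$ for all $j$. The other terms contribute to $\sup(|Z|+|\partial_{d+1}Z|)$ an amount with expectation at most $C(L\ell)^de^{-L\ell/2}$. For a large fixed $L$ this is below $e^{-\ell}/4$, so the contribution is at most $e^{-\ell}/2$ with probability at least $1/2$.

There are $N\lesssim\prod k(\rho_j,\ell)\lesssim\ell^{d+1}$ low terms. They contribute at most $e^{-\ell}/2$ if each has $|\xi_{\mathbf m}|\le e^{-\ell}/(6N)$. This independent event has probability at least $e^{-C\ell N}$.

*Part 2.* Let $\lambda(m,s)$ be the least eigenvalue of $(e^{-s^2(i-j)^2})_{0\le i,j<m}$. We bound it by a standard Fourier argument. For a unit vector $z$ and $P(\zeta)=\sum z_j\zeta^j$, the quadratic form equals

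$$\frac1{2\sqrt\pi\,s}\int_{\mathbb R}e^{-\vartheta^2/(4s^2)}|P(e^{i\vartheta})|^2d\vartheta .$$

Restricting to $[-\pi,\pi]$ gives

$$\lambda(m,s)\ge s^{-1}e^{-\pi^2/(4s^2)}.\tag{5}$$

Next let $0<\vartheta_0\le\pi$, and interpolate $P$ at the angles $\vartheta+j\vartheta_0/m$, $0\le j<m$. The absolute coefficients of the $j$th Lagrange polynomial sum to at most

$$\frac{(\pi m/\vartheta_0)^{m-1}}{j!\,(m-1-j)!}\le(2\pi e/\vartheta_0)^{m-1}.$$

Apply Cauchy–Schwarz, average over $\vartheta\in[0,\vartheta_0/m]$, and use $m^2\le4^{m-1}$. This gives $\int_0^{\vartheta_0}|P|^2\ge\vartheta_0(\vartheta_0/4\pi e)^{2(m-1)}$, and hence

$$\lambda(m,s)\gtrsim(\vartheta_0/s)\,e^{-\vartheta_0^2/(4s^2)}(\vartheta_0/4\pi e)^{2(m-1)}.\tag{6}$$

We claim that for $m=\lfloor k(a,\ell)\rfloor$ and $s\asymp a/m$,

$$\lambda(m,s)\ge e^{-C\ell},\qquad\lambda(2m,s)\ge\min(1,a)^2e^{-C\ell}.\tag{7}$$

If $a\ge\sqrt\ell$, then $s\asymp\ell^{-1/2}$ and (5) applies. Otherwise put $R=\sqrt\ell/a>1$ and $\vartheta_0=\min(\pi,s\sqrt\ell)$. Then $m\lesssim\ell$, $\vartheta_0\gtrsim1/R$, $\vartheta_0/s\gtrsim\ell^{-1/2}$ and $(m-1)\log(1+R)\le\ell$. So (6) gives both bounds.

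Let $m_j=\lfloor k(a_j,\ell)\rfloor$ and $r_0=p^{-1/2}$. In the basis $(u_j)$, the cube $[0,r_0]^p$ lies in $\mathcal X$. Take a product grid with $m_j$ points at spacing $r_0/m_j$ in direction $u_j$, $j\le d$, and $2m_{d+1}$ points at spacing $1/(2m_{d+1})$ in $t$. Shift it uniformly at random so that it sweeps $[0,r_0]^p\times[0,1]$ exactly once.

Split the grid into $N=\prod m_j\gtrsim H(\ell)/\ell$ disjoint pairs of neighbors in $t$. The covariance of $Z$ on the grid is a Kronecker product. By (7), the $N$ within-pair differences of $Y$ therefore have covariance at least $e^{-C\ell}I$.

Set $\delta_0=r_0^p/8$. On the event in part 2, for at least half of the shifts, at least $N/2$ pairs avoid the exceptional set. The normalizing constant of $f$ cancels within a pair. So for each such pair, the difference of $Y$ lies in a nonrandom interval of length $4e^{-C_0\ell}$. By Fubini's theorem, a union bound and the bound on a Gaussian density, the event has probability at most

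$$2\cdot2^N\big(4e^{(C-C_0)\ell}\big)^{N/2},$$

which is at most $e^{-\ell N}$ for large $C_0$. □

**Lemma 5.2.** *Let $\Psi$ be a real functional of densities on $[0,1]$ that is 1-Lipschitz in $L_1$, and let $|\chi|\le1$. Given $\theta$, the mean $\bar\Psi=\mathbb E\Psi(f(x,\cdot))$ does not depend on $x$, and*

$$\Pr\Big(\Big|\int\chi(x)\{\Psi(f(x,\cdot))-\bar\Psi\}\,d\mu\Big|>u\,\Big|\,\theta\Big)\le2\exp(-cu^2A/\bar\sigma^2).$$

*Proof.* The first claim follows from stationarity. The variable $X(x)=\Psi(f(x,\cdot))-\bar\Psi$ is bounded by 2 and is $2\sigma$-Lipschitz in $Y(x,\cdot)$ for the uniform norm. Hoeffding's lemma and Gaussian concentration give $\mathbb Ee^{zX(x)}\le e^{Cz^2\bar\sigma^2}$.

Consider the lattice generated by those $u_j/a_j$, $j\le d$, for which $a_j>1$. The integral is an average, over translates of this lattice, of sums $\sum c_iX(x^{(i)})$ with $\lesssim A$ terms and $|c_i|\lesssim1/A$. Within one sum, the processes $Y(x^{(i)},\cdot)$ have a Kronecker covariance whose $x$-factor has row sums at most $\kappa=(\sum_{j\in\mathbb Z}e^{-j^2})^d$.

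Apply (F3) to truncations of the series in $t$ and pass to the limit. The moment generating function of the sum is then at most $\exp(Cz^2\bar\sigma^2/A)$. Jensen's inequality gives the same bound for the average, and Chernoff's bound finishes the proof. □

**Lemma 5.3.** *Let $\log f_0$ be bounded. Suppose $T=T_n\ge\log n$, $b_n\ge1$ and $Tb_n\le n^{1-\gamma}$ for some $\gamma>0$. Given $C_1,C_2\ge1$, put*

$$\Theta_n=\{\theta:\ \tau\le e^{C_2T},\ b\le b_n,\ A\le C_2T\bar\sigma^2\}.$$

*Then for large $M$, $\;J\big(\theta\in\Theta_n,\ \|f-f_0\|_1>M\sqrt{T/n}\big)=O_P(e^{-C_1T})$.*

*Proof.* First fix $\theta\in\Theta_n$. Let $\ell$ be the least number $\ge1$ with $c_0H(\ell)\ge C_1T$, and put $\eta=\sigma e^{-C_0\ell}$. Call $f$ *separated* if $|\log f-\log f_0|>\eta$ on a set of measure greater than $\delta_0$. By Lemma 5.1, this fails with probability at most $e^{-C_1T}$.

Put $G=CH(C_0\ell+\log6n)$, with $C$ so large that $G\ge C_1T$. By Lemma 5.1 and (F2), $\sigma Y$ lies in one of at most $e^{12G}$ uniform balls of radius $\eta/n$, except with probability $e^{-C_1T}$.

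Call $f$ *relevant* if it is separated and $\|f-f_0\|_1\ge(M/2)\sqrt{T/n}$. We claim that every relevant $f$ has $\|f-f_0\|_1\ge\rho$, for some $\rho=\rho(\theta)\le1$ with

$$n\rho^2\ge cM^2G,\tag{8}$$

where $c$ does not depend on $M$.

- If $C_0\ell>(\gamma/5)\log n$, then $c_0H(\ell)=C_1T$, and $G\lesssim T$ by (3). Take $\rho=(M/2)\sqrt{T/n}$.
- Otherwise (3) gives $G\lesssim(\log n)^{d+2}Ab_n\lesssim(\log n)^{d+2}\bar\sigma^2n^{1-\gamma}$. By (2) we may take $\rho=c\min(1,\eta)\ge c\bar\sigma n^{-\gamma/5}$.

In each ball that contains a relevant density, choose one, $f_1$. We find a set $S$ such that

$$P_0(S)-P_f(S)\ge c\rho\quad\text{for every }f\text{ from that ball.}\tag{9}$$

If $\eta\le\sqrt n$, take $S=\{f_1<f_0\}$. This works because $\|f-f_1\|_1\le4/\sqrt n=o(\rho)$. If $\eta>\sqrt n$, take $S=\{f_1<e^{-\eta}f_0\}$. The set $\{f_1>e^\eta f_0\}$ has measure $\lesssim e^{-\eta}$, so $S$ has measure at least $\delta_0/2$. On $S$ we have $f\le e^{4\eta/n}f_1\le f_0/2$, which gives (9).

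Now let $\theta$ vary. On $\Theta_n$ we have $\|\Gamma\|+b\lesssim n$. Partition $\Theta_n$ into at most $e^{CT}$ cells of diameter at most $cn^{-2}e^{-C_2T}$, and choose a representative in each. On $\mathcal R_n$, replacing $\theta$ by its representative changes $W$ by at most $1/n$, and hence $f$ by at most $2/n$ in $L_1$.

Let $\phi$ reject when, for some representative and one of its sets $S$, the empirical frequency of $S$ is below $P_0(S)-c\rho/2$. By Hoeffding's inequality and (8), $\mathbb E_0\phi\to0$ for large $M$. Outside a set of prior mass $3e^{-C_1T}$, each $f$ in the statement is within $2/n$ of a relevant density from one of the balls. For such $f$, (8) and (9) give $P_f^n(1-\phi)\le e^{-C_1T}$. Thus $\mathbb E_0[(1-\phi)J(\cdot)]\le4e^{-C_1T}$. □

Until the proof of Theorem 4.1, put $T=n\epsilon_n^2$ and $K_n=\epsilon_n^{-1/\alpha}$. For the three rows of the table, in order, define

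$$\ell_n=\log K_n,\qquad\ell_n=K_n^{D_q-D},\qquad\ell_n=K_n\log K_n .$$

In every case $T\asymp\ell_nK_n^D$. In the middle row we also have $T^{1/q}=K_n/\sqrt{\ell_n}$ and $\ell_n\le K_n$.

**Lemma 5.4.** *If $f_0\in\mathcal F(\alpha,d_0)$, then for some $C_3$, $J\ge e^{-C_3T}$ with probability tending to one.*

*Proof.* Let $a=K_n/\sqrt{\ell_n}$ in the first two rows and $a=1$ in the third. Then $k(a,\ell_n)\lesssim K_n$, and the density of $b$ near $a$ is at least $e^{-CT}$.

We first find $v$ with $|v-v_0|\lesssim\epsilon_n$ on $[-1,1]^D$ whose norm, in the reproducing kernel Hilbert space of $e^{-a^2|u-u'|^2}$, is at most $\tau_n=e^{C\ell_n}$.

In the first two rows, let $v$ be a smooth frequency truncation of $v_0$ to $|\omega|\le K_n$. The spectral density is proportional to $a^{-D}e^{-|\omega|^2/(4a^2)}$, so the squared norm is $\lesssim a^De^{K_n^2/(4a^2)}\le e^{C\ell_n}$.

In the third row, Jackson's theorem gives a polynomial $P$ of degree $\lesssim K_n$ within $C\epsilon_n$ of $e^{|u|^2}v_0$ on the cube. Since $P$ is bounded there, its Chebyshev expansion shows that its coefficients are at most $e^{CK_n}$. By (4), $v=e^{-|u|^2}P$ has norm at most $e^{CK_n\log K_n}$.

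At $\theta_n=(\tau_n,a[B_0:0],a)$, the Cameron–Martin bound and Lemma 5.1 give

$$\Pr(\|W-w_0\|_\infty\le C\epsilon_n\mid\theta_n)\ge e^{-1/2}\Pr(\|W\|_\infty\le\epsilon_n\mid\theta_n)\ge e^{-CH(C\ell_n)}\ge e^{-C'T}.$$

Intersecting with $\mathcal R_n$ loses at most half of this probability. On $\mathcal R_n$, moving $\theta$ by at most $cn^{-2}/\tau_n$ changes $W$ by at most $1/n$. This neighborhood of $\theta_n$ has prior mass at least $e^{-CT}$. Now apply (F4). □

*Proof of Theorem 3.1.* Put $C_1=C_3+1$. Let $b_n=(C_2T)^{1/q}$, or $b_n=\log(C_2T)$ if $q=\infty$. For large $C_2$,

$$\Pi(\tau>e^{C_2T})+\Pi(b>b_n)\lesssim e^{-C_1T}.\tag{10}$$

Assumption 3 gives $Tb_n\le n^{1-\gamma}$ for some $\gamma>0$, so Lemma 5.3 handles $\Theta_n$. It remains to treat $A>C_2T\bar\sigma^2$.

By assumption 2, there is $\psi(x,t)=\chi(x)g(t)$ with $|\chi|,|g|\le1$, $\int\chi\,d\mu=0$ and $\psi_0=P_0\psi>0$. Apply Lemma 5.2 with $\Psi(f)=\int gf\,dt$. If $C_2$ is large, then for these $\theta$ the event $P_f\psi>\psi_0/2$ has prior probability at most $2e^{-C_1T}$. Against every other $f$, the test that rejects when the sample mean of $\psi$ is below $3\psi_0/4$ has both errors at most $e^{-cn}$.

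Hence $J(\|f-f_0\|_1>M\epsilon_n)=O_P(e^{-C_1T})$, and Lemma 5.4 completes the proof. □

**Lemma 5.5.** *Let $f_0$ be given by (1). There is $c_1>0$ with the following property. Let $K\le n$ be a sufficiently large power of $\nu$. Suppose that $\mathcal R_n$ holds, $\|\Gamma\|+b\le\exp(n^{3/2})$ and $\|f-f_0\|_1\le c_1K^{-\alpha}$. Then, with $\ell=\max\{1,\log(\sigma n^{\alpha+2})\}$,*

$$k(b,\ell)\ge c_1K\quad\text{and}\quad k(a_j,\ell)\ge c_1K\ \text{ for }j\le d_0 .$$

*Proof.* Let $\Delta$ be the central difference of order $r$ with step $\pi/K$. It multiplies $\cos(\omega u)$ by $\{2\sin(\pi\omega/2K)\}^r$, so it removes every frequency of $h$ above $K$. By the choice of $\nu$,

$$|\Delta h(u)-2^rK^{-\alpha}\cos Ku|\le K^{-\alpha}.$$

We treat $a=b$ and $a=a_{d_0}$ together.

- For $a=b$, let $e$ be the $t$ direction, let the coordinate $u$ be $t$, and put $V=\Delta_t\log f$.
- For $a=a_{d_0}$, choose a unit vector $e$ in the span of the first $d_0$ coordinate axes that is orthogonal to $u_1,\dots,u_{d_0-1}$. Then $|\Gamma'e|\le a$, and $|e_j|\ge d_0^{-1/2}$ for some $j\le d_0$. Let $u=x_j$ and $V=\Delta_{x_j}\{\log f(x,t+\frac12)-\log f(x,t)\}$.

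In both cases the normalizing constant cancels. With $f_0$ in place of $f$, $V$ would equal $\Delta h(u)$ or $\Delta h(u)/2$. By (2), outside an exceptional set of measure $\lesssim c_1$, $V$ is within $K^{-\alpha}$ of that value. At nonexceptional points with $|\cos Ku|\ge1/2$, $V$ therefore has the sign of $\cos Ku$, and $|V|\ge K^{-\alpha}$.

Let $2\le m\le cK$. Consider progressions of $4m$ points in direction $e$ along which $u$ advances by $\pi/K$. Start uniformly in a fixed interior box, subject to $|\cos Ku|\ge1/2$. For small $c_1$, the expected number of exceptional points is at most $m-1$. So in some progression, at least $m+1$ of the $2m$ disjoint consecutive pairs are nonexceptional.

From these pairs choose $m+1$ points at which $V$ alternates in sign. They span a length at most $Cm/K$, so their divided difference has modulus at least $K^{-\alpha}(K/Cm)^m$. It is also at most $\sup|\partial_e^mV|/m!$.

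On $\mathcal R_n$, we have $|\partial_e^mV|\le\sigma n(Ca)^m\sqrt{m!}$, with an extra factor $1/\bar b$ when $a=b$. Thus $K^{-\alpha}\le\sigma n(Ca\sqrt m/K)^m$, with the same extra factor. If $Cb\sqrt m\le K$, then $(Cb\sqrt m/K)^{m/2}\le\bar b$, which absorbs that factor. In both cases, therefore,

$$\frac m2\log\frac K{Ca\sqrt m}\le\ell\qquad(2\le m\le cK),\tag{11}$$

the inequality being trivial when the logarithm is negative.

Suppose $k(a,\ell)\le\delta K$ for a small constant $\delta$, and put $R=\sqrt\ell/a$.

- If $R\le1$, then $\ell\le a\sqrt\ell\le\delta K$. For $m=\lceil3\ell\rceil$ the logarithm in (11) exceeds 1, a contradiction.
- If $R>1$, take $m=\lceil5k(a,\ell)\rceil\le6\delta K$. Since $m\ge\ell/R$, we have $K/(a\sqrt m)\ge\sqrt m/(6\delta a)\ge\sqrt R/(6\delta)$. The logarithm is then at least $\frac12\log(1+R)$, so the left side of (11) is at least $5\ell/4$, again a contradiction.

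Monotonicity of $k$ extends the bound from $a_{d_0}$ to all $j\le d_0$. □

*Proof of Theorem 3.2.* Let $K$ be a power of $\nu$ in $[LK_n,\nu LK_n]$, where $L\ge1$ is a constant to be chosen. Put $U=\{\|f-f_0\|_1\le c_1K^{-\alpha}\}$ and $C_1=C_3+1$. By Lemma 5.4, it suffices to show that $\Pi(U)\lesssim e^{-C_1T}$.

Take $b_n$ as in (10). We may discard $\mathcal R_n^c$, $\{\|\Gamma\|>e^n\}$ and $\{b>b_n\}$. Only those $\theta$ that satisfy the conclusion of Lemma 5.5 then remain. For them we show that $\ell\gtrsim\ell_n$, with a constant free of $L$.

- If $D<q\le2D+2$, then $b\lesssim K_n/\sqrt{\ell_n}$. The inequality $c_1K_n\le1+\ell+b\sqrt\ell$ gives $\ell\gtrsim\min(K_n,\ell_n)=\ell_n$.
- If $q>2D+2$, then $b\le K_n^{1/2-\gamma}$ for some $\gamma>0$. For small fixed $\delta$, we get $k(b,\delta\ell_n)\le1+\delta K_n/\gamma<c_1K_n$. Hence $\ell>\delta\ell_n$.

In particular $\ell/\log n\to\infty$, so $\ell'=(\log\sigma)/C_0\ge\ell/(2C_0)$. By (2), on $U$ the set where $|\log f-\log f_0|>1=\sigma e^{-C_0\ell'}$ has measure below $\delta_0$. Lemma 5.1 and (3) now give

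$$-\log\Pi(U\mid\theta)\ge c_0H(\ell')\gtrsim H(\ell)\gtrsim\ell_nK^D\gtrsim L^DT.$$

Choosing $L$ large proves the first assertion.

Now let $\tau$ be fixed and $q=\infty$. Since $\Pi(\|W\|_\infty\le1)>0$, we have $J\ge e^{-Cn}$. For large $C'$ we may therefore discard $\mathcal R_n^c$, $\{\|\Gamma\|>e^{C'n}\}$ and $\{b>\log C'n\}$. On what remains, $\ell\lesssim\log n$ and $k(b,\ell)\lesssim(\log n)^{3/2}$. If $K$ is a power of $\nu$ comparable to a large multiple of $(\log n)^{3/2}$, Lemma 5.5 shows that no remaining $f$ lies in $U$. □

*Proof of Theorem 4.1.* The formula for $f_*$ makes sense for all real $t$. By the Cameron–Martin theorem,

$$f_*(t)=e^{1/2}\,\mathbb E\Big[1\Big/\int_0^1\exp\{Z_1(u)+e^{-(u-t)^2}\}\,du\Big].$$

So $f_*$ is bounded above and away from zero on $\mathbb R$, and it is strictly below its limit at infinity. For $t$ in a thin complex strip, the exponent has a uniformly small imaginary part, so $f_*$ is analytic by dominated convergence. Thus $\log f_*$ is bounded, analytic and nonconstant on $\mathbb R$. In particular, it agrees with no polynomial on a set of positive measure.

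*The denominator.* With probability tending to one, the first coordinates of the $x_i$ are $2n^{-3}$-separated. Consider those $\theta$ with $|\tau-1|,|b-1|\le1/n$ and with $\Gamma$ within distance 1 of the matrix whose only nonzero entry is $\Gamma_{11}=n^4$. They have prior mass at least $n^{-C}$, and they satisfy $|\Gamma'(x_i-x_j)|\ge n$ for $i\ne j$.

The correlation matrix of these $n$ points is then at least $(1-n^{-4})I$. So we may write $W(x_i,\cdot)=W_i'+W_i''$, where the $W_i'$ are independent copies of $\tau\sqrt{1-n^{-4}}\,Z_1(b\,\cdot)$, the family $(W_i'')$ is independent of them, and $\mathbb E\|W_i''\|_\infty\lesssim n^{-2}$.

The inequality $f_w\ge f_{w'}e^{-2\|w-w'\|_\infty}$ and Cauchy–Schwarz give $\mathbb Ef_{W_i'}(t)\ge(1-C/n)f_*(t)$. The same inequality, independence and Jensen's inequality then give $\mathbb E\prod f(x_i,t_i)\ge c\prod f_*(t_i)$. Hence, for some $C_3$, $J\ge n^{-C_3}$ with probability tending to one.

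*Large bandwidths.* Put $T=\log n$ and $C_1=C_3+1$, and define $b_n$ as in (10). The product $f_wf_{-w}$ is constant in $t$, whereas $f_*$ is bounded away from 1 on each side, on sets of positive measure. So there is $\delta>0$ such that $\|f_w-f_*\|_1+\|f_{-w}-f_*\|_1\ge6\delta$ for every function $w$ of $t$.

Since $W$ is symmetric, the functional $\Psi(f)=\|f-f_*\|_1$ has $\bar\Psi\ge3\delta$ for every $\theta$. By Lemma 5.2, if $A>C_2T\bar\sigma^2$ with $C_2$ large, then $\Pi(\|f-f_*\|_1\le\delta\mid\theta)\le2n^{-C_1}$.

*The remaining part.* By (10) and Lemma 5.3, it remains to show that

$$U=\{\theta\in\Theta_n,\ \|f-f_*\|_1\le M\sqrt{\log n/n}\}$$

has prior mass $\lesssim n^{-C_1}$. On $\Theta_n$ we have $\sigma^2\ge1/(C_2\log n)$, so $\ell=\log(\sigma n^{1/3})/C_0\gtrsim\log n$. By (2), on $U$ the set where $|\log f-\log f_*|>n^{-1/3}$ has measure tending to zero. Lemma 5.1 gives

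$$\Pi(U\mid\theta)\le\exp\{-c_0\,\ell\,k(b,\ell)\}.$$

This is at most $n^{-C_1}$ unless $\ell\lesssim\log n$ and $k(b,\ell)\lesssim1$. Those two bounds imply $\sigma\le n^C$ and $b\le n^{-c}$. In that case, for a large fixed $N$, we have $|\partial_t^NW|\lesssim\sigma nb^{N-1}\le n^{-2}$ on $\mathcal R_n$. If $U$ also occurs, then by fixing a suitable $x$ we find a polynomial of degree less than $N$ that is within $2n^{-1/3}$ of $\log f_*$ on a subset of $[0,1]$ of measure at least $1/2$.

Suppose this were possible for infinitely many $n$. The polynomials would be uniformly bounded by the Remez inequality. A subsequential limit would equal $\log f_*$ on a set of measure at least $1/2$, which is impossible. So for large $n$ this part of $U$ lies in $\mathcal R_n^c$.

Therefore $J(\|f-f_*\|_1\le\delta)=O_P(n^{-C_1})=o_P(J)$. □
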